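\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Min-Max Optimization without Tracking:\\ A Short Convergence Proof for ZO-Min-Max}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit ZO-Min-Max, the alternating projected descent-ascent method of Liu et al.\ for nonconvex, strongly concave min-max problems that are accessible through function values. We give a short and elementary proof of its $\mathcal O(1/T+1/b+d/q)$ convergence rate. The proof rests on one observation: each ascent step gains enough to pay for the coupling error of the descent step just before it. Hence no error is tracked from one iteration to the next, and neither Danskin's theorem nor any regularity of the max function or of the inner maximizer is needed. A single pathwise inequality covers the one-sided and the two-sided black-box settings. It also admits larger learning rates and, in the two-sided setting, a larger smoothing parameter.
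\end{abstract}

\section{Introduction}

Min-max problems describe decisions made against an opponent, and in some of them the objective can be evaluated but not differentiated. Evasion and poisoning attacks on a black-box learning system are two examples. For such problems \citet{liu2020} introduced \emph{ZO-Min-Max}, which alternates a projected descent step in $x$ with a projected ascent step in $y$, using zeroth-order (ZO) estimates in place of first-order (FO) gradients. Their main result (Theorems 1 and 2 there) concerns a smooth objective $f(x,y)$ that is strongly concave in $y$. In dimension $d$, after $T$ iterations with $b$ samples and $q$ random directions per estimate, the mean squared stationarity gap is $\mathcal O(1/T+1/b+d/q)$.

The obstacle in any proof is that $y$ does not maximize $f(x,\cdot)$, so a descent step on $f(\cdot,y)$ may increase $\Phi(x):=\max_y f(x,y)$. The usual remedies are a recursion showing that $y$ keeps up with a moving target, a smoothness theory for $\Phi$, or both. In this paper we show that neither is necessary.

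\paragraph{Contribution.}
\textbf{(\emph{i})} We derive the rate from two short lemmas about a single iteration (Lemmas~\ref{lem:ascent} and~\ref{lem:potential}). Apart from elementary calculus and Young's inequality, they use only the defining inequality of a projection.
\textbf{(\emph{ii})} Both lemmas hold for arbitrary gradient errors. Randomness therefore enters once, through a mean squared error bound (Lemma~\ref{lem:mse}), and the two theorems of \citet{liu2020} have the same proof.
\textbf{(\emph{iii})} We recover both theorems in their original form and on the whole range of learning rates used in their proofs (Corollary~\ref{cor}). Remark~2 records the misprints that have to be corrected for those statements to be true.

\section{Related Work}

\paragraph{FO min-max optimization.}
The analyses of projected descent-ascent that we know follow three routes.

The first adds a multiple of $\|y^{(t)}-y^{(t-1)}\|^2$ to $f$ and compares the optimality conditions of consecutive ascent steps \citep{lu2020,xu2023}. It needs a recursion for the step lengths and a separate upper bound on the growth of $f$. Section~3.1 of \citet{xu2023} gives a compact version for exact gradients.

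The second proves that the maximizer $y^*(x)$ is Lipschitz, deduces from Danskin's theorem that $\Phi$ is smooth, and controls $\|y^{(t)}-y^*(x^{(t)})\|^2$ by a perturbed contraction \citep{lin2020,bot2023,cohen2025}. \citet{tapia2026} recently shortened this route for exact gradients and unconstrained $x$, while keeping these three steps.

The third uses a potential $\Phi+\lambda(\Phi-f)$ \citep{yang2020,yang2022}. It was carried over to projected stochastic steps by \citet{kalogiannis2025}, and \citet{li2026} use $2\Phi-f$ for alternating projected steps. These are the works closest to ours, and \emph{our potential is theirs}. The difference lies in why it decreases. That route starts from a descent estimate for the smooth function $\Phi$, and then relates $\nabla\Phi-\nabla_xf$ to the progress in $y$ by an error bound or a Polyak--{\L}ojasiewicz inequality. We replace these steps by one application of the mean value inequality and one choice of test point.

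Without constraints, \citet{ma2026} use the potential $f+\lambda\|\nabla_yf\|^2$ for three times differentiable $f$. This potential relies on $\nabla_yf$ vanishing at the maximizer, which can fail under constraints.

Two devices in our proof are classical. Testing a projected step against a point on the segment to the optimum goes back at least to the analysis of composite gradient methods by \citet{nesterov2013}. Comparing two maxima at a common maximizer is also standard; see \citet{lin2020} and \citet{bot2023} for its use in the merely concave case. The distance $\|y^*(x^{(t+1)})-y^{(t)}\|$, which is central below, occurs in the analysis of an implicit method by \citet{tapia2026}, where it is reduced to the tracking recursion.

\paragraph{Gradient-free min-max optimization.}
\citet{liu2020} take the first route and carry the smoothing and sampling errors through it, once for each black-box setting. Later ZO descent-ascent analyses include \citet{wang2020} and \citet{xu2022}. The facts about the estimator that we need are known \citep{flaxman2005,gao2018,berahas2022}, and we reprove them for completeness.

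\section{Problem Setup}

Let $\X,\Y\subset\mathbb R^d$ be nonempty compact convex sets, with $\Y$ not a single point. We consider
\begin{equation}\label{eq:prob}
\min_{x\in\X}\max_{y\in\Y} f(x,y),\qquad f(x,y)=\E_\xi[f(x,y;\xi)].
\end{equation}
In the \emph{two-sided} black-box setting, only values $f(x,y;\xi)$ can be queried. In the \emph{one-sided} setting, $\nabla_yf$ is available as well. All norms are Euclidean.

\section{ZO-Min-Max: Descent-Ascent with Inexact Gradients}

\paragraph{Randomized gradient estimator.}
Let $h=\E_\xi[h(\cdot;\xi)]$ and $\mu>0$. Draw samples $\xi_1,\dots,\xi_b$ and uniform unit vectors $u_1,\dots,u_q$, all independent, and set
\begin{equation}\label{eq:est}
\widehat\nabla h(x)=\frac1{bq}\sum_{j=1}^b\sum_{i=1}^q\frac d\mu\,\big[h(x+\mu u_i;\xi_j)-h(x;\xi_j)\big]\,u_i .
\end{equation}
We measure its error against the true gradient, so that no smoothed objective appears later.

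\begin{lemma}\label{lem:mse}
Suppose that, for every $\xi$, $\|\nabla h(x;\xi)\|\le\eta$ and $\nabla h(\cdot;\xi)$ is $L_h$-Lipschitz within distance $\mu$ of $x$. Then
\[
\E\|\widehat\nabla h(x)-\nabla h(x)\|^2\le\sigma^2(L_h)+2L_h^2\mu^2,
\qquad
\sigma^2(L_h):=\frac{2\eta^2}{b}+\frac{4d\eta^2+\mu^2L_h^2d^2}{q}.
\]
\end{lemma}
\noindent\textbf{Proof}: See Appendix~\ref{app:mse}.\hfill$\square$

\paragraph{Algorithmic framework.}
Starting from $(x^{(0)},y^{(0)})\in\X\times\Y$, ZO-Min-Max maps the current pair $(x,y)=(x^{(t)},y^{(t)})$ to the next pair $(x^+,y^+)$ by
\begin{equation}\label{eq:alg}
x^+=\proj_\X\big(x-\alpha[\nabla_xf(x,y)+e_x]\big),\qquad
y^+=\proj_\Y\big(y+\beta[\nabla_yf(x^+,y)+e_y]\big).
\end{equation}
Here $\alpha,\beta>0$ are the learning rates, and $e_x,e_y$ are the errors of \eqref{eq:est} applied to $f(\cdot,y)$ and $f(x^+,\cdot)$ with fresh randomness. In the one-sided setting $e_y=0$. We write $\Delta_x=x^+-x$ and $\Delta_y=y^+-y$.

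\paragraph{Why is one iteration enough?}
Let $z$ maximize $f(x^+,\cdot)$, the objective at the \emph{new} point. The change in $\Phi$ exceeds the change in $f(\cdot,y)$ by at most a multiple of $\|\Delta_x\|\,\|z-y\|$. The ascent step then acts on $f(x^+,\cdot)$ starting from $y$, so it gains a multiple of $\|z-y\|^2$. The same distance appears in the loss and in the gain, and Young's inequality cancels it.

\section{Convergence Rate Analysis}

We use the assumptions of \citet{liu2020}, including the samplewise conditions of their Lemma~1, under which their variance bound $\sigma^2$ is defined. We give the coupling constant its own name $L$.

\medskip\noindent
\textbf{A1}: On $\X\times\Y$, the function $f$ is continuously differentiable, at least $f^*$, and $\gamma$-strongly concave in $y$ with $\gamma>0$. Both partial gradients of every $f(\cdot,\cdot;\xi)$ have norm at most $\eta$ there.

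\medskip\noindent
\textbf{A2}: There are $L_x,L_y,L>0$ such that the following holds for all $x,x'\in\X$, $y\in\Y$ and $\xi$. The maps $\nabla_xf(\cdot,y;\xi)$ and $\nabla_yf(x,\cdot;\xi)$ are $L_x$- and $L_y$-Lipschitz within distance $\mu$ of $\X$ and $\Y$, respectively, and $\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le L\|x-x'\|$.

\medskip
The mean $f$ inherits the constants $L_x,L_y$, and necessarily $\gamma\le L_y$. Stationarity is measured by
\[
\G(x,y)=\begin{bmatrix}
\alpha^{-1}\big(x-\proj_\X(x-\alpha\nabla_xf(x,y))\big)\\[2pt]
\beta^{-1}\big(y-\proj_\Y(y+\beta\nabla_yf(x,y))\big)
\end{bmatrix}.
\]
Our only condition on the learning rates is that two margins be positive:
\begin{equation}\label{eq:rates}
m_x:=\frac1\alpha-\frac{L_x}2-\frac{2L^2}{\beta\gamma^2}>0,
\qquad
m_y:=\frac1\beta-L_y>0 .
\end{equation}

\paragraph{Ascent property in $y$-maximization.}
The first lemma says that the ascent step gains more when it starts farther from the maximizer.

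\begin{lemma}[Ascent lemma]\label{lem:ascent}
Assume \textbf{A1}--\textbf{A2} and \eqref{eq:rates}, and let $z$ maximize $f(x^+,\cdot)$ over $\Y$. For any error $e_y$ in \eqref{eq:alg},
\[
f(x^+,y^+)-f(x^+,y)\ \ge\ \frac{\beta\gamma^2}2\|z-y\|^2+\frac{m_y}2\|\Delta_y\|^2-\frac\beta2\|e_y\|^2 .
\]
\end{lemma}
\noindent\textbf{Proof}: See Appendix~\ref{app:ascent}.\hfill$\square$

\paragraph{Descent property of one iteration.}
Define the potential
\[
\Psi(x,y):=2\max_{w\in\Y}f(x,w)-f(x,y)\ \ge\ f^* .
\]
An ascent step lowers $\Psi$ by exactly the amount by which it raises $f$. The first term in Lemma~\ref{lem:ascent} pays for the coupling error, and what remains is the following.

\begin{lemma}[Descent lemma]\label{lem:potential}
Assume \textbf{A1}--\textbf{A2} and \eqref{eq:rates}. For any errors $e_x,e_y$ in \eqref{eq:alg},
\[
m_x\|\Delta_x\|^2+m_y\|\Delta_y\|^2\ \le\ 2\big[\Psi(x,y)-\Psi(x^+,y^+)\big]+\frac{\|e_x\|^2}{m_x}+\beta\|e_y\|^2 .
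\]
\end{lemma}
\noindent\textbf{Proof}: See Appendix~\ref{app:potential}.\hfill$\square$

\paragraph{Convergence rate of ZO-Min-Max.}
Put $\sigma_x^2=\sigma^2(L_x)$, $\sigma_y^2=\sigma^2(L_y)$ and $\varepsilon_x^2=\sigma_x^2+2L_x^2\mu^2$. Put $\varepsilon_y^2=0$ in the one-sided setting and $\varepsilon_y^2=\sigma_y^2+2L_y^2\mu^2$ in the two-sided setting. Summing Lemma~\ref{lem:potential} gives the main result.

\begin{theorem}\label{thm}
Assume \textbf{A1}--\textbf{A2} and \eqref{eq:rates}. Let $r$ be uniform on $\{1,\dots,T\}$ and independent of the iterates. In both black-box settings,
\[
\E\|\G(x^{(r)},y^{(r)})\|^2\le
\frac{2K\big(\E\Psi(x^{(1)},y^{(1)})-f^*\big)}{T}
+\Big(2+\frac K{m_x}\Big)\varepsilon_x^2+(3+K\beta)\,\varepsilon_y^2 ,
\]
where $K=\max\{(2\alpha^{-2}+3L^2)/m_x,\ 3\beta^{-2}/m_y\}$. In particular, since $\Psi$ is bounded on $\X\times\Y$, the rate is $\mathcal O(1/T+1/b+d/q)$ whenever $\mu\le\min\{1/\sqrt d,1/\sqrt T\}$.
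\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:thm}.\hfill$\square$

\paragraph{The bounds in their original form.}
The rate is now established. \citet{liu2020} express it through the initial values of their own potentials,
\[
\mathcal P_1=\E\big[f(x^{(1)},y^{(1)})+\omega\|y^{(1)}-y^{(0)}\|^2\big],\qquad
\mathcal P_1'=\E\big[f(x^{(1)},y^{(1)})+\omega'\|y^{(1)}-y^{(0)}\|^2\big],
\]
and through the constants $c=\max\{L_x+3/\alpha,\,3/\beta\}$,
\[
\omega=\frac{4+4\beta^2L_y^2-7\beta\gamma}{2\beta^2\gamma},\quad
\omega'=\frac{4+4(3L_y^2+2)\beta^2-7\beta\gamma}{\beta^2\gamma},\quad
b_2=\frac{7\beta^2\gamma^2+28\beta\gamma+12}{\beta\gamma^2}.
\]
These play no role in our argument. We use them only to confirm that the original statements follow.

\begin{corollary}\label{cor}
Assume \textbf{A1}--\textbf{A2} and
\begin{equation}\label{eq:old}
\beta<\frac{\gamma}{4L_y^2},\qquad
\frac1\alpha\ge\frac{L_x}2+\frac{2L^2}{\gamma^2\beta}+\frac{\beta L^2}2 .
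\end{equation}
There is $C>0$, depending only on $\alpha,\beta,\gamma,L_x,L_y,L$, such that
\[
\E\|\G(x^{(r)},y^{(r)})\|^2\le C\cdot
\begin{cases}
(\mathcal P_1-f^*)/T+\alpha\sigma_x^2+L_x\mu^2 & \text{(one-sided)},\\[2pt]
(\mathcal P_1'-f^*)/T+\alpha\sigma_x^2+L_x\mu^2+b_2\sigma_y^2 & \text{(two-sided)}.
\end{cases}
\]
\end{corollary}
\noindent\textbf{Proof}: See Appendix~\ref{app:cor}.\hfill$\square$

\medskip
Take $\zeta=\zeta'=c/C$, which does not depend on $\mu,b,q,d,T$. The first bound is then Theorem~1 of \citet{liu2020}. The second implies their Theorem~2, whose learning rates satisfy \eqref{eq:old} and whose right-hand side has further nonnegative terms. Their diameter terms $\nu R^2$ and $\nu'R^2$ vanish, because $\nu=\min\{\omega,0\}$, $\nu'=\min\{\omega',0\}$, and $\omega,\omega'>0$ under \eqref{eq:old}.

\medskip\noindent
\textbf{Remark 1.} Theorem~\ref{thm} allows every $\beta<1/L_y$, compared with $\beta<\gamma/(4L_y^2)$. It also removes the terms of order $d^2\mu^2$ that are not divided by $q$ from the two-sided bound. Those terms led to the requirement $\mu\le1/(d\sqrt T)$ in the original analysis.

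\medskip\noindent
\textbf{Remark 2.} Three points in \citet{liu2020} need correction, and Appendix~\ref{app:toy} shows that each correction is necessary.
(a) Their Theorem~1 prints $\beta<1/(4L_y^2)$, while its proof uses $\beta<\gamma/(4L_y^2)$, as in \eqref{eq:old}.
(b) Their assumption A2 calls the coupling constant $L_y$, while their conditions on $\alpha$ treat it as $L_x$. Setting $L=L_x$ in \eqref{eq:old} gives their condition on $\alpha$, without its additional cap.
(c) Their theorems describe $\zeta$ only as a constant independent of $\mu,b,q,d,T$, and this is the statement we prove. The particular value given to $\zeta$ in their proof is not valid, because $c$ is not squared when the bound on $\|\G\|$ is squared. With the square restored, our coefficient $2K$ of the $1/T$ term is at most theirs.

\section{Conclusion}

The convergence rate of ZO-Min-Max follows from an inequality for one iteration with arbitrary gradient errors. Alternation is what makes the inequality short: the descent step creates an error measured by the distance to the new maximizer, and the ascent step is run on the function that has this maximizer. Strong concavity is used at a single point in the proof of Theorem~\ref{thm}, and the ZO estimator enters only through its mean squared error.

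\appendix
\section*{Appendix}

\section{Detailed Convergence Analysis}

We use two textbook facts. The projection onto a closed convex set $\mathcal C$ is nonexpansive and satisfies
\begin{equation}\label{eq:P}
\ip{v-\proj_{\mathcal C}v}{w-\proj_{\mathcal C}v}\le0\qquad\text{for all }w\in\mathcal C .
\end{equation}
If $\nabla h$ is $\ell$-Lipschitz on the segment from $v$ to $v+s$, then
\begin{equation}\label{eq:S}
|h(v+s)-h(v)-\ip{\nabla h(v)}s|\le\tfrac\ell2\|s\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mse}}\label{app:mse}

Fix the samples and let $H=\frac1b\sum_jh(\cdot;\xi_j)$. The estimator is the average of $q$ independent copies of $Z=\frac d\mu[H(x+\mu u)-H(x)]u$. By the divergence theorem, $\E_uZ=\E_v\nabla H(x+\mu v)$ with $v$ uniform in the unit ball, so $\|\E_uZ-\nabla H(x)\|\le L_h\mu$. By \eqref{eq:S}, $\|Z\|\le d|\ip{\nabla H(x)}u|+dL_h\mu/2$. Since $\E[uu^\top]=I/d$, it follows that
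\begin{align*}
\E_u\|\widehat\nabla h(x)-\nabla h(x)\|^2
&\le\frac{\E_u\|Z\|^2}q+\|\E_uZ-\nabla h(x)\|^2\\
&\le\frac{2d\eta^2+d^2L_h^2\mu^2/2}q+2L_h^2\mu^2+2\|\nabla H(x)-\nabla h(x)\|^2 .
\end{align*}
The vector $\nabla H(x)$ averages $b$ independent vectors with mean $\nabla h(x)$ and norm at most $\eta$. So the last term has expectation at most $2\eta^2/b$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ascent}}\label{app:ascent}

Let $g=\nabla_yf(x^+,y)$ and $p=\beta\gamma(z-y)$. The optimality of $z$ and strong concavity give
\[
\ip g{z-y}\ge\ip{g-\nabla_yf(x^+,z)}{z-y}\ge\gamma\|z-y\|^2,
\]
that is, $\beta\ip gp\ge\|p\|^2$. Since $\beta\gamma\le\beta L_y<1$, the point $y+p$ lies on the segment from $y$ to $z$, hence in $\Y$. With this test point, \eqref{eq:P} reads $\ip{\beta g+\beta e_y-\Delta_y}{p-\Delta_y}\le0$. Therefore
\begin{align*}
\beta\ip g{\Delta_y}
&\ge\|p\|^2+\ip{\beta e_y-\Delta_y}{p-\Delta_y}\\
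&=\tfrac12\big(\|p\|^2+\|\Delta_y\|^2-\beta^2\|e_y\|^2+\|p-\Delta_y+\beta e_y\|^2\big).
\end{align*}
Drop the last square and divide by $\beta$. The lemma follows because, by \eqref{eq:S}, $f(x^+,y^+)-f(x^+,y)\ge\ip g{\Delta_y}-\frac{L_y}2\|\Delta_y\|^2$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

Let $z$ be as in Lemma~\ref{lem:ascent}, and put
\[
D(w)=f(x^+,w)-f(x,w),\qquad A=f(x^+,y^+)-f(x^+,y).
\]
With the test point $x$, \eqref{eq:P} gives $\ip{\nabla_xf(x,y)+e_x}{\Delta_x}\le-\|\Delta_x\|^2/\alpha$. Hence, by \eqref{eq:S},
\begin{equation}\label{eq:D}
D(y)\le-\Big(\frac1\alpha-\frac{L_x}2\Big)\|\Delta_x\|^2+\|e_x\|\,\|\Delta_x\| .
\end{equation}
By \textbf{A2}, $\|\nabla D\|\le L\|\Delta_x\|$ on $\Y$. Thus
\begin{align*}
\Psi(x^+,y^+)-\Psi(x,y)
&\le2D(z)-D(y)-A
&&\text{as }\textstyle\max_wf(x,w)\ge f(x,z)\\
&\le D(y)+2L\|\Delta_x\|\,\|z-y\|-A
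&&\text{mean value inequality}\\
&\le D(y)+\tfrac{2L^2}{\beta\gamma^2}\|\Delta_x\|^2+\tfrac{\beta\gamma^2}2\|z-y\|^2-A
&&\text{Young's inequality}\\
&\le-m_x\|\Delta_x\|^2+\|e_x\|\,\|\Delta_x\|-\tfrac{m_y}2\|\Delta_y\|^2+\tfrac\beta2\|e_y\|^2
&&\text{\eqref{eq:D} and Lemma~\ref{lem:ascent}}.
\end{align*}
Finally, use $\|e_x\|\,\|\Delta_x\|\le\frac{m_x}2\|\Delta_x\|^2+\frac1{2m_x}\|e_x\|^2$ and rearrange.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Compare the projections in $\G(x,y)$ with those in \eqref{eq:alg}. By nonexpansiveness and \textbf{A2}, and then by Lemma~\ref{lem:potential},
\begin{align*}
\|\G(x,y)\|^2
&\le\big(\alpha^{-1}\|\Delta_x\|+\|e_x\|\big)^2+\big(\beta^{-1}\|\Delta_y\|+L\|\Delta_x\|+\|e_y\|\big)^2\\
&\le K\big(m_x\|\Delta_x\|^2+m_y\|\Delta_y\|^2\big)+2\|e_x\|^2+3\|e_y\|^2\\
&\le2K\big[\Psi(x,y)-\Psi(x^+,y^+)\big]+(2+K/m_x)\|e_x\|^2+(3+K\beta)\|e_y\|^2 .
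\end{align*}
Lemma~\ref{lem:mse}, applied conditionally on the query point, gives $\E\|e_x\|^2\le\varepsilon_x^2$ and $\E\|e_y\|^2\le\varepsilon_y^2$. Take expectations and average over $(x,y)=(x^{(t)},y^{(t)})$ for $t=1,\dots,T$; iterate $T+1$ is needed only in the analysis. The potential terms telescope, and $\Psi\ge f^*$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

Condition \eqref{eq:old} gives $m_x\ge\beta L^2/2$ and $\beta\gamma\le\beta L_y<1/4$. So \eqref{eq:rates} holds, $\omega\ge1/(\beta^2\gamma)$, and $\omega'\ge2/(\beta^2\gamma)$. It remains to compare initial values.

Use the notation of Appendix~\ref{app:ascent} for the iteration from $t=0$ to $t=1$, and put $s=\Delta_y/\beta-e_y$. With the test point $z$, \eqref{eq:P} gives $\ip g{z-y^+}\le\ip s{z-y^+}$. By strong concavity, \eqref{eq:S} and $L_y\le1/\beta$,
\begin{align*}
f(x^+,z)-f(x^+,y^+)
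&\le\ip s{z-y^+}-\tfrac\gamma2\|z-y\|^2+\tfrac1{2\beta}\|\Delta_y\|^2\\
&=\big[\ip s{z-y}-\tfrac\gamma2\|z-y\|^2\big]+\big[\ip{e_y}{\Delta_y}-\tfrac1{2\beta}\|\Delta_y\|^2\big]
\le\tfrac1{2\gamma}\|s\|^2+\tfrac\beta2\|e_y\|^2 .
\end{align*}
Hence $\Psi(x^{(1)},y^{(1)})\le f(x^{(1)},y^{(1)})+\|s\|^2/\gamma+\beta\|e_y\|^2$. In the one-sided setting, the expectation of this bound is at most $\mathcal P_1$. In the two-sided setting, $\|s\|^2\le2\|\Delta_y\|^2/\beta^2+2\|e_y\|^2$ shows that it is at most $\mathcal P_1'+3\varepsilon_y^2/\gamma$.

Insert this in Theorem~\ref{thm} and use $\varepsilon_y^2/T\le\varepsilon_y^2$. The result is a linear combination of the nonnegative terms displayed in the corollary, with coefficients that depend only on $\alpha,\beta,\gamma,L_x,L_y,L$. Let $C$ be the largest coefficient.\hfill$\square$

\section{Toy Examples for Remark 2}\label{app:toy}

Nothing above depends on this appendix. In (a) and (b), the setting is one-sided, $f$ is deterministic, and $\X=\Y=[-1,1]$. The estimate of $\nabla_xf$ is exact, because $d=1$ and $f$ is affine in $x$. In both cases $\|\G\|$ is a positive constant along the iterates, whereas the claimed bound tends to zero as $T,b,q\to\infty$ and $\mu\to0$.

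\paragraph{(a) The factor $\gamma$.}
Let $f=-y^2/32$, so that $\gamma=L_y=1/16$. The rate $\beta=32$ is below $1/(4L_y^2)=64$. From $y^{(0)}=1$ it produces $y^{(t)}=(-1)^t$.

\paragraph{(b) The coupling constant.}
Let $f=xy-y^2/2$, so that $\gamma=L_y=L=1$ and any $L_x>0$ is admissible. Take $\beta=1/5$ and $\alpha=18$. For small $L_x$ these rates satisfy the printed condition, which has $L_x$ in place of $L$. Yet the iterates starting from $(1,1/9)$ alternate between $(1,1/9)$ and $(-1,-1/9)$.

\paragraph{(c) The value of $\zeta$.}
Let $L=L_x$. The one-sided proof of \citet{liu2020} takes $\zeta$ to be
\[
\zeta_0=\min\Big\{\frac1{2\beta}-\frac{2L_y^2}\gamma,\ m_x-\frac{\beta L_x^2}2\Big\},
\]
assumed positive. Replace $(f,\alpha,\beta)$ by $(\lambda f,\alpha/\lambda,\beta/\lambda)$. The iterates and $c/\zeta_0$ do not change, $\|\G\|^2$ is multiplied by $\lambda^2$, and $(\mathcal P_1-f^*)/T+\alpha\sigma_x^2+L_x\mu^2$ is multiplied by $\lambda$. So the prefactor $c/\zeta_0$ fails for large $\lambda$, and $c^2/\zeta_0$ is the version that scales correctly.

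On their range we have $\alpha\le1/L_x$, so $4\alpha^{-2}+6L_x^2\le c^2$. Also $6\beta^{-2}\le c^2$ and $\min\{m_x,m_y\}\ge\zeta_0$. Hence $2K\le c^2/\zeta_0$. At the learning rates they recommend, we have in addition $m_x\ge1/(2\alpha)$. Since $K\ge2/\alpha$, this gives $2+K/m_x\le3K\alpha$, and the one-sided bound of Corollary~\ref{cor} holds with $C=6K\le3c^2/\zeta_0$.

\end{document}
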